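# Minimax rates for the static spatial features of the time-varying dynamic network model

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-varying dynamic network (TVDN) model describes brain signals by a linear differential equation whose eigenvectors, the spatial features, are static and whose eigenvalues jump at unknown times. We determine how accurately these features can be estimated. Suppose that $d$ regions are sampled at $n$ equally spaced times, a fixed number $q\ge2$ of modes is active, and there are at most $M$ switches. We assume bounded eigenvalues that are separated for a fixed fraction of the scan, well conditioned features and signal, and independent errors with a common covariance and bounded fourth moments. If the constant bounding these conditions is large enough, the minimax rate is

$$\min\left\{1,\ \sqrt{\frac dn}+\frac{(M+1)^{q+1/2}}{\sqrt{n\log(M+2)}}\right\}.$$

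Nothing is assumed about the spacing or size of the switches, and the estimator does not use $M$. In this class, uniformly consistent estimation is possible exactly when $d=o(n)$ and $M^{2q+1}=o(n\log n)$. For $M\ge1$, the minimax rate for the time-averaged connectivity on the signal subspace has the additional term $n^{-1/3}$. This term disappears when the switches keep a known, fixed distance from both ends of the scan.

**Keywords:** Brain state switch; Dynamic functional connectivity; Deconvolution; Minimax rate

## 1. Introduction

The functional connectivity of the resting brain changes within a single scan, and fMRI and MEG studies often describe this change as a succession of brain states. The TVDN model of Jiang et al. (2022) makes the description generative. A few static spatial features carry the signal, and their growth rates and frequencies change at each state switch. The features are estimated first, so their error enters every later step of the analysis.

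Jiang et al. estimate them by spline smoothing and kernel regression. Their Theorem 1 bounds the errors of a time-averaged connectivity matrix and of its eigenvectors by the order

$$h_0^2r+d\sqrt{N/n}.\tag{1}$$

Here $r$ is the rank, $h_0$ is the bandwidth, and $N\to\infty$ is the number of spline knots. The bound is slower than $n^{-1/2}$ and is not accompanied by a lower bound. It also does not show the cost of the switches. There must be a cost, since with arbitrary time-varying eigenvalues the features are not identifiable from one trajectory.

We give matching upper and lower bounds in $n$, $d$ and $M$ jointly, for a fixed number of modes and under the conditions of Section 3.1. For bounded $M$, the rate for the features is $\sqrt{d/n}$. This removes the bias in (1) and a factor $\sqrt{Nd}$ from its second term. For growing $M$, we find the exact order of the cost, including its logarithmic factor. The estimator treats windows that contain a switch as contaminated and never locates the switches. The lower bound hides a change of the features behind many small random switches.

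## 2. Materials and methods

### 2.1. Time-varying dynamic network

We observe

$$Y_j=X(t_j)+\epsilon_j\in\mathbb R^d,\qquad t_j=j/n,\quad j=1,\dots,n.$$

The signal $X$ is real and continuous, and $X'(t)=A(t)X(t)$ between switch points. The matrices $A(t)$ have a common eigenbasis and piecewise constant eigenvalues. Expand $X(0)$ in this basis, drop the zero terms, and add together terms whose eigenvalues agree at all times. This gives

$$X(t)=Uz(t),\qquad U=(u_1,\dots,u_q)\in\mathbb C^{d\times q},\qquad z_l(t)=\exp\int_0^t\lambda_l(s)\,ds.\tag{2}$$

The $u_l$ are the active spatial features. We assume $2\le q\le d$.

### 2.2. Model interpretations

Features are defined up to order and scale, so we use the loss

$$\mathcal D(U,U')=\min_\pi\Big\{\sum_{l=1}^q\sin^2\angle(u_l,u'_{\pi(l)})\Big\}^{1/2},$$

where $\pi$ ranges over permutations. It obeys the triangle inequality. It is within a factor $\sqrt2$ of the Frobenius distance between the normalized features, after their order and phases are aligned.

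The data carry information on $A(t)$ only along the range of $U$. Let $U^+$ be the pseudo-inverse of $U$ and $\Lambda=\operatorname{diag}(\lambda_l)$. Our second target is

$$\bar A=\int_0^1A(t)UU^+\,dt=U\Big\{\int_0^1\Lambda(t)\,dt\Big\}U^+.$$

This is the projected average in the theorem of Jiang et al., taken over the whole scan. Averaging over the $t_j$ instead changes it by $O\{(M+1)/n\}$.

### 2.3. Estimation of the spatial and temporal features

#### 2.3.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The constant $L\ge1$ is that of Section 3.1. Constants $c,C$ depend only on $(q,L)$, and $c_\alpha,C_\alpha$ may also depend on $\alpha$. The tuning constants $N_0,N_1,c_0,c_*,C_1,w_0$ depend only on $(q,L)$ and are fixed in Appendix A. A step that is undefined returns an arbitrary fixed value.

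Subsamples 1, 2 and 3 consist of the indices $j\equiv1,2,0\pmod 3$, respectively.

#### 2.3.2. Dimension reduction

Average subsample 1 over each interval $((i-1)/N_0,i/N_0]$. Let $\widehat V\in\mathbb R^{d\times q}$ contain the leading left singular vectors of the resulting $d\times N_0$ matrix. Put $y_j=\widehat V^TY_j$ and $G=\widehat V^TU$. The reduced data follow (2) exactly, with $G$ in place of $U$.

Next average $(y_{j+3}-y_j)(y_{j+3}-y_j)^T/2$ over disjoint consecutive pairs in subsample 2. Let $\widehat\Sigma$ be the Frobenius projection of this average onto $\{\Sigma':0\preceq\Sigma'\preceq L^2I\}$.

#### 2.3.3. Window matrices

For an integer $B\ge2$, set

$$r_B=\frac{B^{q+1/2}}{\sqrt{n\log B}},\qquad J=\Big\lfloor\frac n{3(q+1)B}\Big\rfloor,\qquad h=\frac{3J}n.$$

Each cell $((i-1)h,ih]$ contains $J$ points of each subsample. Group the first $(q+1)B$ cells into $B$ windows of $q+1$ consecutive cells. In window $b$, form

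$$x_{b,k}=h^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki\bar y_{b,i},\qquad k=0,\dots,q.$$

Here $\bar y_{b,i}$ is the mean over cell $i$ of the window, computed from subsample 2 when $k<q$ and from subsample 3 when $k=q$. Put

$$K_b=(x_{b,0},\dots,x_{b,q-1}),\qquad \mathcal R=\{b:\sigma_{\min}(K_b)\ge c_0\}.$$

For $b\in\mathcal R$, define $\widehat H_b=(x_{b,1},\dots,x_{b,q})K_b^{-1}$.

We add artificial noise to make the errors of these matrices nearly isotropic. Let $v_b^T$ be the last row of $K_b^{-1}$, and put

$$\beta=\binom{2q}q\frac{h^{-2q}}J,\qquad s^2=\frac{2L^2\beta}{c_0^2}.$$

Draw independent centered Gaussian $q\times q$ matrices $\Xi_b$ with

$$\operatorname{Var}\langle\Theta,\Xi_b\rangle=s^2\|\Theta\|_F^2-\beta(\Theta v_b)^T\widehat\Sigma(\Theta v_b).$$

This quadratic form is at least $s^2\|\Theta\|_F^2/2$. Set $Z_b=\widehat H_b+\Xi_b$.

#### 2.3.4. Estimation of the spatial features

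Let $T=\frac12\sqrt{\log B}$, and define

$$g(y)=\int_{-1}^1(1-|\omega|)e^{T^2\omega^2/2}\cos(T\omega y)\,d\omega,\qquad S(\Theta)=\frac1{|\mathcal R|}\sum_{b\in\mathcal R}g\Big(\frac{\langle\Theta,Z_b\rangle}s\Big).$$

The statistic $S(\Theta)$ estimates the fraction of windows whose noiseless matrix is nearly orthogonal to $\Theta$.

A candidate is a $q\times q$ matrix $H$ with entries in $n^{-1}\mathbb Z$, norm at most $5L^3$, and distinct eigenvalues. Let $\mathcal L(H)$ be the real span of $I,H,\dots,H^{q-1}$. Fix an orthonormal basis $\{\Theta_i(H)\}$ of its orthogonal complement in $\mathbb R^{q\times q}$. Let $\widehat H$ minimize

$$Q(H)=\sum_{i=1}^{q^2-q}\{1-S(\Theta_i(H))\}$$

over the candidates, and let $\widehat F_B$ contain its unit eigenvectors.

We select $B$ by the method of Lepski (1990). Among the powers of two with $r_B\le c_*$, let $\widehat B$ be the smallest $B$ such that

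$$\mathcal D(\widehat F_B,\widehat F_{B'})\le2C_1r_{B'}\quad\text{for all larger such }B'.$$

The estimator is $\widehat U=\widehat V\widehat F$, where $\widehat F=\widehat F_{\widehat B}$.

#### 2.3.5. Estimation of the averaged connectivity

Suppose there is no switch in $(0,\Delta)\cup(1-\Delta,1)$, for a given $\Delta\in[0,1/2]$. The choice $\Delta=0$ imposes nothing. Put

$$w=\min\{w_0,\max(\Delta/3,n^{-1/3})\},\qquad J_1=\lfloor nw/3\rfloor.$$

Let $m_0$ and $m_1$ be the means of $\widehat F^{-1}y_j$ over the first and second groups of $J_1$ points of subsample 2. Define, coordinatewise and with the principal logarithm,

$$\widehat z_0=\frac{m_0}{\Psi\{\operatorname{Log}(m_1/m_0)\}},\qquad\Psi(x)=\frac1{J_1}\sum_{k=0}^{J_1-1}e^{kx/J_1}.\tag{3}$$

Define $\widehat z_{N_1}$ in the same way with time reversed. For $0<i<N_1$, let $\widehat z_i$ be the mean of $\widehat F^{-1}y_j$ over the points of subsample 2 in $((i-1)/N_1,i/N_1]$. Finally put

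$$\widehat\lambda=\sum_{i=1}^{N_1}\operatorname{Log}(\widehat z_i/\widehat z_{i-1}).$$

Let $\widehat A$ be the projection of $\widehat U\operatorname{diag}(\widehat\lambda)\widehat U^+$ onto the Frobenius ball of radius $\sqrt qL^3$.

## 3. Results

### 3.1. Regularity conditions

Fix $q\ge2$ and $L\ge1$. Let $\mathcal P_M$ be the set of models (2) satisfying the following conditions.

- **C1.** The vector $(\lambda_l)$ is piecewise constant with at most $M$ switch points, and $|\lambda_l(t)|\le L$.
- **C2.** The singular values of $U$ lie in $[1/L,L]$.
- **C3.** The set of $t$ with $\min_{l\ne l'}|\lambda_l(t)-\lambda_{l'}(t)|\ge1/L$ has measure at least $1/L$.
- **C4.** The $q$th largest eigenvalue of $\int_0^1X(t)X(t)^Tdt$ is at least $L^{-2}$.
- **C5.** The errors are independent and centered, with a common unknown covariance $\Sigma$. For every unit vector $v$, $E(v^T\epsilon_j)^4\le L^4$.

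Condition C3 cannot simply be dropped. Take the functions $z_1=e^{(t-1/2)_+}$, $z_2=e^{(1/2-t)_+}$, $z_3=1$ and $z_4=e^{|t-1/2|}$. They satisfy $z_1+z_2=z_3+z_4$, so for the coordinate vectors $e_l$,

$$e_1z_1+e_2z_2+e_3z_3=(e_1+e_3)z_1+(e_2+e_3)z_2-e_3z_4.$$

Thus one signal with a single switch has two different sets of features.

### 3.2. Rate for the spatial features

Write

$$\rho=\sqrt{\frac dn}+\frac{(M+1)^{q+1/2}}{\sqrt{n\log(M+2)}}.$$

**Theorem 1.** *Let $n\ge1$, $d\ge q$ and $M\ge0$.*

*(a) The randomized estimator $\widehat U$, which is tuned using only $q$ and $L$, satisfies, for every $\alpha\in(0,1)$,*

$$\sup_{\mathcal P_M}P\{\mathcal D(\widehat U,U)>C_\alpha\rho\}\le\alpha.$$

*(b) There is $L_0(q)$ such that, if $L\ge L_0(q)$, every estimator $\widetilde U$ satisfies*

$$\sup_{\mathcal P_M}P\{\mathcal D(\widetilde U,U)\ge c\min(1,\rho)\}\ge c.$$

*Part (b) holds even if $M$ is known and the errors are known to be $N(0,I_d)$.*

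**Remark 1.** For $L\ge L_0(q)$, uniform consistency is possible exactly when $\rho\to0$, that is, when $d=o(n)$ and $M^{2q+1}=o(n\log n)$. The switches do not affect the rate as long as $(M+1)^{2q+1}=O\{d\log(M+2)\}$.

### 3.3. Rate for the averaged connectivity

**Theorem 2.** *Let $n\ge1$, $d\ge q$ and $M\ge0$.*

*(a) For every model in $\mathcal P_M$ with no switch in $(0,\Delta)\cup(1-\Delta,1)$, with probability at least $1-\alpha$,*

$$\|\widehat A-\bar A\|_F\le C_\alpha\big[\rho+\min\{n^{-1/3},(n\Delta)^{-1/2}\}\big].$$

*(b) If $L\ge L_0(q)$ and $M\ge1$, every estimator $\widetilde A$ satisfies*

$$\sup_{\mathcal P_M}P\{\|\widetilde A-\bar A\|_F\ge c\min(1,\rho+n^{-1/3})\}\ge c.$$

*For $M=0$, this holds with $\sqrt{d/n}$ in place of $\rho+n^{-1/3}$.*

**Remark 2.** In both upper bounds, $d$ can be replaced by $\operatorname{tr}\Sigma$ (see Lemma 1). They are therefore dimension free when $E\|\epsilon_j\|^2$ is bounded.

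### 3.4. Comparison to the benchmark bound

When $M$ and $\Delta>0$ are fixed, both errors are $O_p(\sqrt{d/n})$. This is optimal and is of smaller order than (1). Jiang et al. print $n^{-1}$ rather than $n^{-1/2}$ in the statement of their eigenvector bound. Their proof ends with $n^{-1/2}$, which is the version quoted in (1).

The two sets of assumptions are not nested. Their theorem does not list C2–C4, although the example above shows that an identifiability condition is needed. Their proof also treats the inverse of a kernel-weighted Gram matrix as bounded, and that matrix tends to rank one as $h_0\to0$. We use no part of that proof and make no claim about their estimator.

## 4. Discussion and conclusion

The second term of $\rho$ has a simple source. Only windows of length of order $1/M$ can be relied on to avoid switches. One such window determines the features through a $q$th difference, with error of order $M^{q+1/2}/\sqrt n$. A fixed fraction of the windows may still contain undetectable switches, so averaging does not remove this error. Deconvolution gains a factor $\sqrt{\log M}$, and Theorem 1(b) shows that no further gain is possible.

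### 4.1. Related methods

For differential equations with constant parameters and fixed dimension, root-$n$ estimation is known (Dattner and Klaassen, 2015; Wang et al., 2024). Zhang and Yao (2026) treat general equations with structural changes. They prove root-$n$ bounds on stretches without changes, and they locate changes under a joint lower bound on spacing and jump size. These results do not cover switches too small or too close together to be detected, which determine our rate. We are not aware of an earlier minimax result for the TVDN model.

Several of our tools are borrowed. The matrices $\widehat H_b$ are local versions of the matrix pencil method (Hua and Sarkar, 1990) and of dynamic mode decomposition (Schmid, 2010). The function $g$ is the device used by Jin (2008) to estimate a proportion of zero normal means.

The closest precedent for the logarithmic gain is Kotekal and Gao (2024), who build on Cai and Jin (2010). They find the sharp rate for a normal location parameter when some observations have shifted means, and they also adapt by Lepski's method. Lower bounds by moment matching and polynomial duality were developed by Lepski et al. (1999) and Cai and Low (2011).

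Our contribution is the rate for the switching model. It requires reducing that model to a contaminated subspace problem, constructing the nearly coincident trajectories of Lemma 4, and hiding their difference with the Poisson mixtures of Lemma 5.

### 4.2. Limitations and future directions

We treat $q$ as fixed and known, and do not track how the constants depend on it. The rate is a worst case, and particular trajectories may be easier. The search in Section 2.3.4 has $O(n^{q^2})$ candidates and is not intended as a practical algorithm. Serially correlated errors, unequal sampling, averages over arbitrary sets of times, and the sharp dependence on $\Delta$ in Theorem 2 are not treated.

## Appendix A. Upper bounds

By C1 and C2, $e^{-L}\le|z_l(t)|\le e^L$, and $z$ and $X$ are $C$-Lipschitz. By C5, $\Sigma\preceq L^2I$.

### A1. Dimension reduction

**Lemma 1.** *For a suitable $N_0$ and all $n\ge6N_0$,*

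$$E\|(I-\widehat V\widehat V^T)U\|\le C(\operatorname{tr}\Sigma/n)^{1/2}.$$

*Proof.* Write the matrix of interval means as $\bar X+W$, where $\bar X$ is its expectation. The Lipschitz property gives

$$\Big\|N_0^{-1}\bar X\bar X^T-\int_0^1XX^Tdt\Big\|\le C/N_0.$$

By C4 we can fix $N_0$ so that $\sigma_q(\bar X)\ge c$. The columns of $\bar X$ then span the range of $U$, so $U=\bar X\bar X^+U$. Since $\sigma_{q+1}(\bar X+W)\le\|W\|$, we have $\|(I-\widehat V\widehat V^T)\bar X\|\le2\|W\|$. Finally, $E\|W\|_F^2\le C\operatorname{tr}\Sigma/n$. ∎

### A2. A fixed number of windows

In this subsection we condition on subsample 1 and assume $\|(I-\widehat V\widehat V^T)U\|\le1/(2L)$. The singular values of $G$ then lie in $[1/(2L),L]$. Put $\varepsilon=1/(16q^2)$ and assume

$$B\ge C_0(M+1),\qquad r_B\le c_*\le1.\tag{4}$$

We will take $C_0$ large and $c_*$ small. The other constants do not depend on these two. From (4),

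$$n\ge B^4,\qquad h\asymp B^{-1},\qquad J\asymp n/B,\qquad s\asymp r_B\sqrt{\log B}.$$

Let $\widetilde H_b$ be the expectation of $\widehat H_b$ given subsample 2. Call $b\in\mathcal R$ *good* if there is a real matrix $H_b=G\operatorname{diag}(\mu_b)G^{-1}$ with

$$|\mu_{bl}|\le2L,\qquad\min_{l\ne l'}|\mu_{bl}-\mu_{bl'}|\ge c,\qquad\|\widetilde H_b-H_b\|_F\le Cs/\sqrt B.\tag{5}$$

**Lemma 2.** *For a suitable $c_0$, with probability at least $1-C/B$, we have $|\mathcal R|\ge B/(4L)$ and at least $(1-\varepsilon)|\mathcal R|$ windows are good.*

*Proof.* Call a window clean if its interior contains no switch. All but $M$ windows are clean. On a clean window, put $\mu_l=(e^{h\lambda_l}-1)/h$, and let $\zeta$ be the mean of $z$ over the points of subsample 2 in the first cell. A shift by one cell multiplies $z_l$ by $e^{h\lambda_l}$. Hence

$$Ex_{b,k}=G\operatorname{diag}(\mu)^k\zeta\quad(k<q),\qquad Ex_{b,q}=G\operatorname{diag}(\mu)^qe^{\Lambda/n}\zeta.\tag{6}$$

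For large $C_0$ we have $c\le|\zeta_l|\le C$, $|\mu_l|\le2L$ and $|\mu_l-\mu_{l'}|\ge|\lambda_l-\lambda_{l'}|/2$.

Thus $EK_b$ is $G\operatorname{diag}(\zeta)$ times a Vandermonde matrix. Its norm is at most $C$, and

$$|\det EK_b|\asymp\prod_{l<l'}|\mu_l-\mu_{l'}|.$$

Fix $c_0$ so that $\sigma_{\min}(EK_b)\ge2c_0$ on every clean window whose eigenvalues are $1/L$-separated. The windows cover all of $[0,1]$ except a length $C/B$. By C3, there are therefore at least $B/L-C-M$ such windows. Conversely, on a clean window, $\sigma_{\min}(EK_b)\ge c_0/2$ forces the $\mu_l$ to be $c$-separated.

Call a window accurate if $\|K_b-EK_b\|_F\le s/\sqrt B$. Since

$$E\|K_b-EK_b\|_F^2\le Ch^{-2(q-1)}/J\le Cs^2/B^2,$$

the expected number of inaccurate windows is at most $C$. With probability at least $1-C/B$, their number is at most $\varepsilon B/(8L)$. For large $C_0$ we also have $M\le\varepsilon B/(8L)$ and $s/\sqrt B\le c_0/2$. It follows that $|\mathcal R|\ge B/(4L)$, and that at most $\varepsilon|\mathcal R|$ windows are unclean or inaccurate.

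Let $b\in\mathcal R$ be clean and accurate. Then $\sigma_{\min}(EK_b)\ge c_0/2$, which gives the separation in (5). The matrix $H_b=G\operatorname{diag}(\mu)G^{-1}$ maps the columns of the real invertible matrix $EK_b$ to the expected differences of orders $1,\dots,q$ from subsample 2. These are real, so $H_b$ is real. By (6),

$$\|(\widetilde H_b-H_b)K_b\|_F\le C(s/\sqrt B+1/n)\le Cs/\sqrt B.$$

Since $\|K_b^{-1}\|\le1/c_0$, this proves (5). ∎

Let $\chi(x)=2(1-\cos x)/x^2$. Then

$$0\le\chi\le1,\qquad1-\chi(x)\le x^2,\qquad\chi(x)\le4/x^2.\tag{7}$$

**Lemma 3.** *With probability at least $1-CB^{-1/4}$, the conclusion of Lemma 2 holds and*

$$\sup_{\|\Theta\|_F=1}\Big|S(\Theta)-\frac1{|\mathcal R|}\sum_{b\in\mathcal R}\chi\Big(\frac{T\langle\Theta,\widetilde H_b\rangle}s\Big)\Big|\le\varepsilon.$$

*Proof.* Put $\Sigma_V=\widehat V^T\Sigma\widehat V$. The average defining $\widehat\Sigma$ has bias $O(n^{-2})$ and, by C5, variance $O(n^{-1})$. The projection does not increase its error. Hence $\|\widehat\Sigma-\Sigma_V\|\le B^{-1/2}$ with probability at least $1-C/B$. Condition on subsample 2, and assume this event and that of Lemma 2.

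The $Z_b$ are now independent. For $\|\Theta\|_F=1$,

$$\langle\Theta,Z_b-\widetilde H_b\rangle=(x_{b,q}-Ex_{b,q})^T\Theta v_b+\langle\Theta,\Xi_b\rangle.$$

As $\operatorname{Cov}(x_{b,q})=\beta\Sigma_V$, this variable has variance $s^2\{1+O(B^{-1/2})\}$. Split its Gaussian term into $J$ independent, identically distributed terms. It is then a sum of $(q+2)J$ independent centered variables, each with third absolute moment at most $C(s/\sqrt J)^3$.

The Berry–Esseen inequality bounds the Kolmogorov distance of a standardized independent sum from the normal law by a constant times the sum of its third absolute moments (Petrov, 1995). With $\theta_b=\langle\Theta,\widetilde H_b\rangle/s$ and $\Phi$ the standard normal distribution function, it gives

$$\sup_y|P(\langle\Theta,Z_b\rangle/s\le y)-\Phi(y-\theta_b)|\le CB^{-1/2}.$$

Half-spaces of $\mathbb R^{q^2}$ cut out at most $(B+1)^{q^2+1}$ subsets of $B$ points. Symmetrization, which needs only independence, and Hoeffding's inequality therefore give

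$$E\sup_{\Theta,y}\Big|\frac1{|\mathcal R|}\sum_{b\in\mathcal R}\big[1\{\langle\Theta,Z_b\rangle/s\le y\}-\Phi(y-\theta_b)\big]\Big|\le C\sqrt{\frac{\log B}B}.\tag{8}$$

For $\xi\sim N(0,1)$, direct integration gives $Eg(\theta+\xi)=\chi(T\theta)$. Let $\psi(\omega)=(1-|\omega|)_+e^{T^2\omega^2/2}$. The Cauchy–Schwarz inequality and Plancherel's identity give

$$\int|g'|\le C\{\|\omega\psi\|_2+\|(\omega\psi)'\|_2\}\le CB^{1/8}\log B.$$

After integration by parts, the supremum in the lemma is at most $\int|g'|$ times the supremum in (8). Its expectation is thus at most $CB^{-1/4}$. Markov's inequality completes the proof. ∎

**Proposition 1.** *Under (4), $P\{\mathcal D(\widehat F_B,G)>C_1r_B\}\le CB^{-1/4}$ for a suitable $C_1$.*

*Proof.* Work on the event of Lemma 3. For every candidate, $Q(H)$ is within $q^2\varepsilon$ of

$$Q_0(H)=\frac1{|\mathcal R|}\sum_{b\in\mathcal R}\sum_i\Big\{1-\chi\Big(\frac{T\langle\Theta_i(H),\widetilde H_b\rangle}s\Big)\Big\}.$$

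Fix a good window $b_0$, and round $H_{b_0}$ to a matrix $H^*$ with entries in $n^{-1}\mathbb Z$. By (5), $H^*$ is a candidate when $C_0$ is large. For every good $b$, Lagrange interpolation gives $H_b=\pi_b(H_{b_0})$, where $\pi_b$ has degree less than $q$ and bounded coefficients. The coefficients are real, because $H_b$ is real and $I,\dots,H_{b_0}^{q-1}$ are real and linearly independent.

Hence $\widetilde H_b$ is within $Cs/\sqrt B$ of $\pi_b(H^*)\in\mathcal L(H^*)$. By (7), every summand of $Q_0(H^*)$ from a good window is at most $CT^2/B\le\varepsilon$. Therefore $Q_0(H^*)\le2q^2\varepsilon$, and

$$Q_0(\widehat H)\le4q^2\varepsilon=1/4.$$

All summands are nonnegative, and at least half of $\mathcal R$ is good. So for some good $b$, the inner sum in $Q_0(\widehat H)$ is at most $1/2$. By (7), $|\langle\Theta_i(\widehat H),\widetilde H_b\rangle|\le\sqrt8\,s/T$ for all $i$. Consequently some $H'\in\mathcal L(\widehat H)$ satisfies

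$$\|H'-H_b\|_F\le C(s/T+s/\sqrt B)\le Cr_B.$$

Now $G^{-1}H'G=\operatorname{diag}(\mu_b)+O(r_B)$. For small $c_*$, Gershgorin's theorem gives one simple eigenvalue within $Cr_B$ of each $\mu_{bl}$. The eigenvector equation and the separation in (5) show that the corresponding unit eigenvector has all coordinates other than the $l$th of order $r_B$. Thus the eigenvectors of $H'$ are within angle $Cr_B$ of the columns of $G$. Since $H'$ is a polynomial in $\widehat H$ and both have simple spectrum, they have the same eigenvectors. ∎

### A3. Proofs of the upper bounds

*Proof of Theorem 1(a).* Since $\mathcal D\le\sqrt q$, we may assume $\rho\le c_\alpha$ with $c_\alpha$ small. By Lemma 1, with probability at least $1-\alpha/2$,

$$\|(I-\widehat V\widehat V^T)U\|\le C_\alpha\sqrt{d/n}\le1/(2L).$$

Let $B^*$ be the smallest power of two that is at least $C_0(M+1)$ and for which the failure probabilities in Proposition 1, summed over powers of two $B\ge B^*$, total at most $\alpha/2$. Then $r_{B^*}\le C_\alpha\rho\le c_*$.

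With probability at least $1-\alpha$, we therefore have $\mathcal D(\widehat F_B,G)\le C_1r_B$ for every $B\ge B^*$ in the search. As $r_B$ increases in $B$, it follows that $\widehat B\le B^*$ and $\mathcal D(\widehat F,G)\le3C_1r_{B^*}$. Finally,

$$\mathcal D(\widehat U,U)\le\mathcal D(\widehat F,G)+\mathcal D(\widehat V\widehat V^TU,U)\le C_\alpha\rho.\qquad∎$$

*Proof of Theorem 2(a).* Let $\delta$ be the quantity in square brackets. Both $\widehat A$ and $\bar A$ lie in the ball of radius $\sqrt qL^3$, so we may assume $\delta\le c_\alpha$. Below, $O(\cdot)$ may depend on $\alpha$.

Use the preceding proof with $\alpha/2$. After relabeling,

$$\widehat F=GD+O(\rho),\qquad\widehat U=UD+O(\rho),$$

where $D$ is diagonal and $c\le|D_{ll}|\le C$. Put $\widetilde z=D^{-1}z$. Then $\widehat F^{-1}Gz(t)=\widetilde z(t)+O(\rho)$ uniformly in $t$.

By Chebyshev's inequality, with probability at least $1-\alpha/2$, the finitely many means of $y_j$ in Section 2.3.5 all have noise $O\{(nw)^{-1/2}\}=O(\delta)$. Multiplication by the bounded matrix $\widehat F^{-1}$ preserves this order.

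The map (3) is Lipschitz, uniformly in $J_1$, on the set where $c\le|m_0|\le C$ and $|m_1/m_0-1|\le1/4$. For small $w_0$, both the observed means and the corresponding means of $\widetilde z$ lie in this set. Apply the map to the latter.

- If $\Delta/3\ge n^{-1/3}$, the two groups meet no switch. Summing a geometric series shows that the map returns $\widetilde z(2/n)$ exactly.
- Otherwise $w=n^{-1/3}=O(\delta)$, and both means equal $\widetilde z(0)+O(w)$. The map sends $(m_0,m_0)$ to $m_0$, so it returns $\widetilde z(0)+O(w)$.

In both cases $\widehat z_0=\widetilde z(0)+O(\delta)$. Likewise $\widehat z_{N_1}=\widetilde z(1)+O(\delta)$.

For large $N_1$, we can write $\widehat z_i=\widetilde z(i/N_1)(1+\vartheta_i)$ coordinatewise, with $|\vartheta_i|\le1/10$ and $L/N_1\le1/10$. No branch cut is then crossed, and the sum defining $\widehat\lambda$ telescopes:

$$\widehat\lambda=\int_0^1\lambda\,dt+\operatorname{Log}(1+\vartheta_{N_1})-\operatorname{Log}(1+\vartheta_0)=\int_0^1\lambda\,dt+O(\delta).$$

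The pseudo-inverse is Lipschitz on $d\times q$ matrices with singular values in $[c,C]$, and $\bar A=(UD)(\int\Lambda)(UD)^+$. The claim follows, because the final projection cannot increase the error. ∎

## Appendix B. Lower bounds

In this appendix the errors are $N(0,I_d)$, and constants depend only on $q$. We use two standard facts (Tsybakov, 2009, Chapter 2).

- If two priors each fix the target, the two values are $2\delta$ apart, and the resulting laws of the data are within $1/2$ in total variation, then every estimator errs by at least $\delta$ with probability at least $1/4$ under some model.
- The same conclusion holds with an absolute positive probability for $N'\ge3$ models whose targets are pairwise $2\delta$ apart and whose pairwise Kullback–Leibler divergences are at most $\frac1{16}\log(N'-1)$.

### B1. Two nearly coincident trajectories

Divide $[0,1]$ into $B$ blocks of length $h=1/B$. For $a\in[1,q]$, let $\log\phi_a$ be the piecewise linear interpolant of $(q-1)\log(t+a)$ at the block endpoints.

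For small $\eta>0$, let $p_1,\dots,p_q$ be the values at $1+\eta$ of the Lagrange basis polynomials for the nodes $1,\dots,q$. Then $p_1=1+O(\eta)$ and $|p_l|\asymp\eta$ for $l\ge2$. Put

$$R=\phi_{1+\eta}-\sum_{l=1}^qp_l\phi_l.$$

**Lemma 4.** *The function $R$ vanishes at the block endpoints. Inside each block, $|R^{(k)}|\le C\eta h^{q-k}$ for $k=0,1,2$.*

*Proof.* At an endpoint, $\phi_a$ is a polynomial of degree $q-1$ in $a$, so interpolation is exact. On the block starting at $t_*$, write $t=t_*+\theta h$. Taylor's formula in $h$ gives

$$\begin{aligned}\phi_a(t)&=(t_*+a)^{q-1}\Big(1+\frac h{t_*+a}\Big)^{(q-1)\theta}\\&=\sum_{k=0}^{q-1}\binom{(q-1)\theta}kh^k(t_*+a)^{q-1-k}+h^q\mathcal E(a,\theta).\end{aligned}$$

By the integral form of the remainder, the derivatives of $\mathcal E$ in $(a,\theta)$ up to order three are bounded uniformly in $t_*$ and $h$. The sum is a polynomial of degree less than $q$ in $a$. Therefore

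$$R=h^q\Big\{\mathcal E(1+\eta,\theta)-\sum_lp_l\mathcal E(l,\theta)\Big\}.$$

The expression in braces and its first two $\theta$-derivatives vanish at $\eta=0$ and have bounded derivatives in $\eta$. They are thus $O(\eta)$. Each derivative in $t$ contributes a factor $1/h$. ∎

### B2. Hiding a shift in a Poisson sum

**Lemma 5.** *Let $m\ge1$ be an integer and $\gamma$ an integrable function on an interval $I$. Let $v_\tau$, $\tau\in I$, be a measurable family of vectors with $\|v_\tau\|\le\sqrt m/e$, and put $v=\int v_\tau\gamma(\tau)\,d\tau$.*

*There are two Poisson processes $\{(x_i^\pm,\tau_i^\pm)\}$ on $[-1,1]\times I$, each with at most $m\|\gamma\|_1/2$ points in expectation, with the following property. For an independent standard Gaussian vector $\xi$, the laws of*

$$\sum_ix_i^+v_{\tau_i^+}+\xi\qquad\text{and}\qquad v+\sum_ix_i^-v_{\tau_i^-}+\xi$$

*are within $m\|\gamma\|_1e^{-m/2}$ in total variation.*

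*Proof.* Bernstein's inequality gives $|\pi'(0)|\le m\max_{[-1,1]}|\pi|$ for every polynomial $\pi$ of degree at most $m$ (DeVore and Lorentz, 1993). By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $m$, such that $\int\pi\,d\nu=\pi'(0)$ for all such $\pi$.

Take as intensities the positive and negative parts $D_\pm$ of $\nu(dx)\gamma(\tau)\,d\tau$. Since $\int d\nu=0$, they have equal mass, at most $m\|\gamma\|_1/2$.

For $\theta\in[0,1]$, let $\Pi_\theta$ be the law of $(1-\theta)v+\sum_ix_iv_{\tau_i}$ under the intensity $\theta D_++(1-\theta)D_-$. Let $\widetilde D$ be the image of $D_+-D_-$ under $(x,\tau)\mapsto xv_\tau$, and let $\varphi$ be the density of $\xi$. Differentiating the compound Poisson series gives

$$\partial_\theta(\Pi_\theta*\varphi)=\Pi_\theta*(\widetilde D*\varphi+\partial_v\varphi),\tag{9}$$

where $\partial_v$ is the directional derivative.

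Expand $\varphi(y-xv_\tau)$ to degree $m$ in $x$. The Taylor polynomial integrates against $\nu$ to $-\partial_{v_\tau}\varphi(y)$. Its integral against $\gamma$ therefore cancels $\partial_v\varphi$ in (9).

The second moment of the $k$th Hermite polynomial is $k!$, so $\|\partial_u^k\varphi\|_1\le\|u\|^k\sqrt{k!}$. For $|x|\le1$, the Taylor remainder thus has $L^1$ norm at most

$$\frac{\|v_\tau\|^{m+1}}{\sqrt{(m+1)!}}\le\Big(\frac{e\|v_\tau\|^2}{m+1}\Big)^{(m+1)/2}\le e^{-m/2}.$$

Hence (9) has $L^1$ norm at most $m\|\gamma\|_1e^{-m/2}$. Integrate over $\theta$. ∎

### B3. The cost of the switches

**Proposition 2.** *There are $B_0$, $L_0$ and $c$ with the following property. If $L\ge L_0$, $B_0\le B\le M/2$ and $r_B\le1$, then every estimator of $U$ or of $\bar A$ has error at least $cr_B$ with probability at least $1/4$ under some model in $\mathcal P_M$.*

*Proof.* Take $\eta=c_1r_B$ with $c_1$ small. Below, $o(1)$ refers to $B\to\infty$, uniformly in $n$ and $d$. Put $\psi=\phi_{1+\eta}/p_1$.

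Let $f$ be continuous, piecewise linear and zero at all block endpoints. On the block starting at $t_*$, put $\kappa=\phi_1(t_*)/\psi(t_*)$. Consider

$$X_f^0=e_1\phi_1e^f+\sum_{l=2}^qe_l\phi_l,\qquad X_f^1=e_1\psi e^{\kappa f}+\sum_{l=2}^q\Big(e_l-\frac{p_l}{p_1}e_1\Big)\phi_l.$$

Both have the form (2). Their features $U^0,U^1$ and averages $\bar A^0,\bar A^1$ do not depend on $f$.

Since $|p_2|\asymp\eta$, we have $\mathcal D(U^0,U^1)\ge c\eta$. Also,

$$\operatorname{tr}\bar A^0-\operatorname{tr}\bar A^1=(q-1)\Big\{\log2-\log\frac{2+\eta}{1+\eta}\Big\}\ge c\eta.$$

The difference $\bar A^0-\bar A^1$ has rank at most $q$, so its Frobenius norm is at least $c\eta$.

The two signals differ only in the first coordinate. Put $\omega=R/(p_1\phi_1)$. Since $\kappa\psi=\phi_1+O(h)$, for $|f|\le h$ the first coordinates are

$$X_{f,1}^0=\phi_1(1+f)+O(h|f|),\qquad X_{f,1}^1=\phi_1(1+\omega+f)+O(h|f|).\tag{10}$$

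By Lemma 4, $\omega$ vanishes at the block endpoints and $|\omega''|\le C\eta h^{q-2}$ inside the blocks.

*The priors.* On a block, $\omega=-\int\Gamma_\tau\,\omega''(\tau)\,d\tau$, where

$$\Gamma_\tau(t)=\{\min(t,\tau)-t_*\}\{t_*+h-\max(t,\tau)\}/h.$$

This function has one kink, height at most $h$, and slopes at most one in modulus. The vector of the values $\phi_1(t_j)\Gamma_\tau(t_j)$ over the block has norm at most $C_2h^{3/2}\sqrt n$. Set

$$m=\lceil4\log B\rceil,\qquad a_0=\frac{\sqrt m}{eC_2h^{3/2}\sqrt n}.$$

Apply Lemma 5 with $v_\tau=(a_0\phi_1(t_j)\Gamma_\tau(t_j))_j$ and $\gamma=-\omega''/a_0$. Then $v=(\phi_1(t_j)\omega(t_j))_j$. For small $c_1$,

$$m\|\gamma\|_1\le C\sqrt m\,\eta h^{q+1/2}\sqrt n\le Cc_1\le1.$$

Independently on each block, take $f=a_0\sum_ix_i\Gamma_{\tau_i}$. Use the plus process for $X^0_f$ and the minus process for $X^1_f$. If the means were exactly the leading terms in (10), the two laws of the data would be within $Be^{-m/2}\le1/B$ in total variation.

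*Membership in the class.* Each block has a Poisson number of points with mean at most $1/2$. With probability $1-o(1)$, there are at most $B$ points in total and at most $B^{1/8}$ in each block. Call this event $\Omega$. On $\Omega$, the signals have at most $2B\le M$ switches.

The assumption $r_B\le1$ gives $a_0\le CB^{1-q}\log B$. Hence on $\Omega$,

$$|f'|\le a_0B^{1/8}=o(1),\qquad|f|\le ha_0B^{1/8}\le h.$$

The logarithmic derivative of $\phi_a$ is the block average of $(q-1)/(t+a)$. The eigenvalues are therefore bounded and $c$-separated at all times. Next, $U^0=(l^{q-1}e_l)_l$ and $U^1=U^0+O(\eta)$. Both signals equal $\sum_le_l(t+l)^{q-1}+o(1)$ uniformly, and these $q$ polynomials are linearly independent. Thus C1–C5 hold on $\Omega$ when $B_0$ and $L_0$ are large.

*The remainders.* On $\Omega$, the squares of the remainders in (10), summed over the $t_j$, are at most

$$Cnh^4a_0^2B^{1/4}\le CmB^{-3/4}=o(1).$$

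For each such $f$, restoring the remainder therefore changes the Gaussian law of the data by $o(1)$ in total variation. Conditioning the priors on $\Omega$ costs another $o(1)$. We obtain two priors on $\mathcal P_M$ whose data laws are within $1/2$ in total variation for $B\ge B_0$, and whose targets are $c\eta$ apart. ∎

### B4. Proofs of the lower bounds

*Proof of Theorems 1(b) and 2(b).* It suffices to prove the bound for each term of the rate separately, enlarging $L_0$ if necessary.

*The term $\sqrt{d/n}$.* Take $\lambda_l\equiv l$ and $U_\theta=(e_1+\theta,e_2,\dots,e_q)$, where $\theta\perp e_1$ and

$$\|\theta\|\le\eta=c_2\min(1,\sqrt{d/n}).$$

For small $c_2$, these models lie in $\mathcal P_0$, and $\mathcal D(U_\theta,U_{\theta'})\ge c\|\theta-\theta'\|$. Moreover,

$$(\bar A_{\theta'}-\bar A_\theta)(e_1+\theta)=(\bar A_{\theta'}-I)(\theta-\theta').$$

Here $\bar A_{\theta'}-I=\operatorname{diag}(0,1,\dots,q-1,-1,\dots,-1)+O(\eta)$ and $\theta-\theta'\perp e_1$. Hence $\|\bar A_\theta-\bar A_{\theta'}\|_F\ge c\|\theta-\theta'\|$ as well.

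The pairwise Kullback–Leibler divergences are at most $Cn\eta^2\le Cc_2^2d$. For $d\ge9$, the Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) gives at least $2^{(d-1)/8}+1$ values of $\theta$ that are pairwise $\eta/\sqrt8$ apart. For $d\le8$, use the two values $0$ and $\eta e_2$. In both cases, small $c_2$ gives the lower bound $c\eta$.

*The switching term.* If $M<2B_0$ or $r_{B_0}>1$, then $\min(1,\rho)\le C\min(1,\sqrt{d/n})$, and there is nothing more to prove. Otherwise let $B$ be the largest integer with $B\le M/2$ and $r_B\le1$. Since $r_{B+1}\le Cr_B$,

$$r_B\ge c\min\Big\{1,\frac{(M+1)^{q+1/2}}{\sqrt{n\log(M+2)}}\Big\}.$$

Apply Proposition 2.

*The term $n^{-1/3}$ for $\bar A$.* Let $M\ge1$. Compare the model with $\theta=0$ above to the model in which $\lambda_1$ is raised to $3/2$ on $(1-w,1]$, where $w=c_3n^{-1/3}$. Both lie in $\mathcal P_1$, and their averages are $w/2$ apart. The signals differ by $O(w)$ at no more than $nw+1$ sampling times. Their Kullback–Leibler divergence is at most $C(nw^3+w^2)$, which is below $1/2$ for small $c_3$. Pinsker's inequality and the two-prior bound complete the proof. ∎

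## References

Cai, T.T., Jin, J., 2010. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. Ann. Statist. 38, 100–145.

Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39, 1012–1041.

Dattner, I., Klaassen, C.A.J., 2015. Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. Electron. J. Stat. 9, 1939–1973.

DeVore, R.A., Lorentz, G.G., 1993. Constructive Approximation. Springer.

Hua, Y., Sarkar, T.K., 1990. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. IEEE Trans. Acoust. Speech Signal Process. 38, 814–824.

Jiang, F., Jin, H., Gao, Y., Xie, X., Cummings, J., Raj, A., Nagarajan, S., 2022. Time-varying dynamic network model for dynamic resting state functional connectivity in fMRI and MEG imaging. NeuroImage 254, 119131.

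Jin, J., 2008. Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. J. R. Stat. Soc. B 70, 461–493.

Kotekal, S., Gao, C., 2024. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O.V., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 454–466.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

Petrov, V.V., 1995. Limit Theorems of Probability Theory. Oxford University Press.

Schmid, P.J., 2010. Dynamic mode decomposition of numerical and experimental data. J. Fluid Mech. 656, 5–28.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

Wang, Y., Huang, W., Gong, M., Geng, X., Liu, T., Zhang, K., Tao, D., 2024. Identifiability and asymptotics in learning homogeneous linear ODE systems from discrete observations. J. Mach. Learn. Res. 25.

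Zhang, W., Yao, F., 2026. Structural change detection in dynamic systems. arXiv:2606.27614.
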